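# Turning the Screw: Three Hard Switches Can Make EventFlip-Hard Climb the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

EventFlip-Hard (Gao et al., 2026) trains a simulator through hard switches by replaying it with one switch flipped. As its width $\sigma$ vanishes, its expected update accounts for the discontinuous loss along any fixed generic parameter path, up to a truncation factor. Whether training converges was left open. We show that it need not converge. For any smooth $f$ and $h$ with bounded first and second derivatives, we construct a simulator with three transversal switches whose loss is uniformly as close to $f$ as desired. Started in a suitable open subset of the threshold band, the flow of the expected update follows the gradient flow of $h$ as $\sigma\to0$. The choice $h=-f$ gives gradient ascent. For another choice, the loss tends to infinity at every small width, and it also does so with high probability under sampled flips and sufficiently small Robbins–Monro steps. These failures survive small $C^2$ perturbations of the simulator. With a fourth switch, the flow fails from an open set of initial parameters that does not depend on $\sigma$. Three is the exact threshold among one-step simulators with transversal switches and constant nonzero jumps. With two such switches, on a compact parameter set, the smooth part of the loss rises by at most $O(\sqrt\sigma\,(1+t))$ in time $t$.

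## 1 Introduction

Simulators of line trips, ignition and depolarization contain threshold tests, so their training loss jumps as the parameters vary. Automatic differentiation does not see these jumps. Gao et al. (2026) measure them by flipping a near-threshold switch and replaying the solver. Their variant EventFlip-Rand adds noise to the thresholds and estimates the gradient of the averaged loss. Their variant EventFlip-Hard uses the same formula without noise, so it trains the simulator that is deployed. It has the lowest error on two of their three benchmarks.

The justification for EventFlip-Hard is a consistency result, their Proposition 3. Along a fixed parameter path with generic crossings, the integral of the expected update tends to the change of the loss as $\sigma\to0$. The only discrepancy is a factor on the jumps, equal to $0.99994$ at their cutoff. Gao et al. leave a convergence guarantee as an open question. It is natural to expect at least approximate descent for small $\sigma$, because the loss is differentiated exactly outside bands of width $O(\sigma)$, and each switch pushes toward its own cheaper side.

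The obstacle is that the training path itself depends on $\sigma$. We show that three switches can trap it in a stable cycle of diameter of order $\sigma$ and period of order $\sigma^2$. The cycle shrinks to a point, but the area it sweeps per unit time stays constant. If the switching surfaces twist around their intersection, this rotation becomes translation, as in a screw. The twist has almost no effect on the values of the loss, so the translation can be prescribed independently of them.

Our contributions are the following.

- **Arbitrary limiting objective.** With three switches and a start near the cycle, EventFlip-Hard applied to a loss close to $f$ follows, as $\sigma\to0$, the gradient flow of any prescribed smooth $h$ with bounded first and second derivatives. With four switches, the set of starts can be made independent of $\sigma$ (Theorem 2).
- **Divergence.** On a $C^2$-open set of simulators and from these starts, the loss grows linearly for all time. For three switches, this also holds with high probability for the sampled algorithm with small plain gradient steps (Corollary 3).
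- **A matching bound.** In one-step simulators with transversal switches and constant nonzero jumps, two switches cannot raise the smooth part of the loss in the limit $\sigma\to0$ (Theorem 4).

## 2 Related Work

**Gradients through discontinuities.** Smoothed perturbation analysis and its successors give unbiased gradients of a randomized objective (Gong and Ho, 1987; Arya et al., 2022; Scheffler et al., 2026). That objective decreases along the flow of the expected update. EventFlip-Hard removes the randomization, and the only guarantee we know for it is the analysis of Gao et al. (2026).

**Failures of surrogate gradients.** Gygax and Zenke (2024) show that surrogate gradients in spiking networks need not be conservative and can have the wrong sign. Eamaz (2026) gives a wide binary network whose loss under straight-through training grows linearly over an interval that lengthens with the network width. These rules substitute a derivative for the effect of a flip. EventFlip-Hard measures that effect exactly, and our failure occurs in the limit where its update is consistent.

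**Intersecting switching surfaces.** Jeffrey et al. (2016) show that fast motion near such an intersection selects the slow sliding velocity. Their fields are bounded, and the selected velocity lies in the convex hull of the neighboring fields. In our three-switch example, all neighboring fields outside the bands equal $-\nabla f$, yet the limiting velocity is $-\nabla h$.

**Drift from fast oscillation.** It is classical that small fast loops produce motion along Lie brackets (Kurzweil and Jarník, 1987), and extremum seeking exploits this with an imposed oscillation (Dürr et al., 2013). Noise can likewise drive motion along a manifold (Katzenberger, 1991). The closest learning example is the "motor" of Li et al. (2022), in which designed gradient noise moves SGD around a circle of global minimizers. We borrow this mechanism, together with the associated change of variables and a Hopf-type bifurcation argument. What is new is that exact flip differences generate the oscillation by themselves, that the resulting drift can override the loss gradient, and that three switches are the threshold for this.

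## 3 Method

### 3.1 Problem Formulation

A *one-step simulator* with $N$ switches consists of $C^2$ margins $m_e(\theta)$ and $C^2$ branch losses $L_b(\theta)$, $b\in\{0,1\}^N$. Its switches and hard loss are
$$b_e(\theta)=\mathbb 1[m_e(\theta)\ge0],\qquad J_{\rm hard}(\theta)=L_{b(\theta)}(\theta).$$
This is the model of Gao et al. with window length one, where the state update writes $L_b(\theta)$ into the state and the loss reads it.

The switches are *transversal* if, at every point, the margins that vanish there have linearly independent gradients. The simulator has *constant jumps* if $L_b(\theta)$ is a function of $\theta$ plus a function of $b$. A *$\delta$-perturbation* adds to each margin and each branch loss a function of $C^2$ norm at most $\delta$.

Let $\Delta_e(\theta)$ be the loss with switch $e$ on minus the loss with it off, with the other switches as in $b(\theta)$. For a width $\sigma>0$ and a fixed cutoff $\tau\in(0,\infty)$, the expected update of EventFlip-Hard is
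$$g_\sigma=\nabla L_{b(\theta)}+\sum_e\lambda_e\nabla m_e,\qquad \lambda_e=\mathbb 1[|m_e|<\tau\sigma]\,\frac{e^{-m_e^2/(2\sigma^2)}}{\sigma\sqrt{2\pi}}\,\Delta_e. \tag{1}$$
The sampled update $\widehat g$ estimates the sum without bias from $M\ge1$ importance-weighted flips. Its selection probabilities on the band are at least a fixed positive multiple of $1/N$.

Since $g_\sigma$ is discontinuous, we use the standard convexified flow. A *training path* is a maximal locally absolutely continuous curve such that, for almost every $t$, the vector $-\dot\theta(t)$ lies in the convex hull of the limit values of $g_\sigma$ at $\theta(t)$. Such paths exist from every initial point (Filippov, 1988). Our statements hold for all of them.

### 3.2 Theoretical Foundation

Take three switches, write $s_e=2b_e-1$, and set
$$H=\begin{pmatrix}0&1&1\\1&0&6\\1&6&0\end{pmatrix},\qquad G_\nu=\begin{pmatrix}276&-32&-16\\-32&25&3\\-16&3&1+\nu\end{pmatrix}.$$
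The function $W_0(b)=\frac12(s_1s_2+s_1s_3+6s_2s_3)$ has flip differences $(Hs)_e$ and satisfies $|W_0|\le4$. The leading minors of $G_0$ are $276$, $5876$ and $64$, so $G_\nu$ is positive definite for $\nu\ge0$.

If the margin gradients have Gram matrix $G_\nu$, then the jump term moves $z=m/\sigma$, in rescaled time, by
$$z'=V(z):=-G_\nu w(z),\qquad w_e(z)=\mathbb 1[|z_e|<\tau]\,e^{-z_e^2/2}(Hs)_e,\qquad s=\operatorname{sign}z. \tag{2}$$
Let $S$ be the skew matrix with $Sz=(-z_2,z_1,0)$.

> **Proposition 1 (A stable cycle inside the band).** For all sufficiently small $\nu>0$, Eq. (2) has a periodic orbit $\mathcal C\subset\{|z|_\infty<\tau/2\}$ with the following properties.
>
> 1. It crosses the coordinate planes six times, one plane at a time. At each crossing, the normal components of the two one-sided fields are nonzero and have the same sign.
> 2. The derivative of its return map has spectral radius below one.
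> 3. The time average $\omega$ of $(Sz)\cdot z'$ along it is positive.

Appendix A.1 gives the proof. Along the cycle, $W_0$ takes the values $4,2,-3,4,2,-3$. Switches 1 and 2 flip downhill. Switch 2 keeps pushing after its flip and drags switch 3 across uphill, after which the first two switches are again on their expensive sides.

### 3.3 The Screw

Fix such a $\nu$ and put $G=G_\nu$, $A=G^{1/2}$ and $\Omega=ASA$. The matrix $\Omega$ is skew. Given $f,h:\mathbb R^n\to\mathbb R$ and a small $k>0$, define on $\theta=(x,v)\in\mathbb R^n\times\mathbb R^3$
$$m(x,v)=A\,e^{\psi(x)\Omega}\,v,\qquad L_b(x,v)=f(x)+\sqrt{2\pi}\,k\,W_0(b),\qquad \psi=\frac{f-h}{k\omega}. \tag{3}$$
This simulator does not depend on $\sigma$. Its switching surfaces meet in $\{v=0\}$ and rotate about this set as $x$ varies.

In the fast time $u=kt/\sigma^2$, the variable $z$ follows Eq. (2) up to a small error, while
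$$\dot x\approx-\nabla f+k\,\bigl((Sz)\cdot z'\bigr)\nabla\psi .$$
The average of the right side over the cycle is $-\nabla f+k\omega\nabla\psi=-\nabla h$. Appendices A.2 and A.3 make this computation rigorous.

## 4 Results

### 4.1 Main Results

> **Theorem 2 (An arbitrary limiting objective).** Fix $\tau,\varepsilon>0$ and smooth $f,h:\mathbb R^n\to\mathbb R$ with bounded first and second derivatives. For each $N\in\{3,4\}$ there is a smooth one-step simulator on $\mathbb R^{n+N}$ with $N$ transversal switches and constant jumps such that $|L_b(\theta)-f(x)|\le\varepsilon$ for all $b$ and $\theta$. Here $x$ denotes the first $n$ coordinates of $\theta$.
>
> There are constants $C,t_0,\sigma_0,\delta_0>0$ such that, for all $\sigma\le\sigma_0$, $0\le\delta\le\delta_0$ and every $\delta$-perturbation, the bound
> $$\Bigl|x(t_2)-x(t_1)+\int_{t_1}^{t_2}\nabla h(x(t))\,dt\Bigr|\le C(\sigma+\delta)(1+t_2-t_1) \tag{4}$$
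> holds in the following cases.
>
> **(a)** For $N=3$, it holds for all $0\le t_1\le t_2<\infty$ on every training path with $m(\theta(0))/\sigma\in U$, where $U$ is a fixed open neighborhood of $\mathcal C$.
>
> **(b)** For $N=4$, it holds for all $t_0\le t_1\le t_2<\infty$ on every training path that starts in $\mathcal O$. The set $\mathcal O$ is open, contains points with every value of $x$, and depends on neither $\sigma$ nor the perturbation.

In case (a), every $x(0)$ is also allowed, because $v\mapsto m(x,v)$ is a diffeomorphism for small $\delta$. By Gronwall's inequality, $x(t)$ then converges to the gradient flow of $h$ as $\sigma,\delta\to0$, uniformly on bounded time intervals.

> **Corollary 3 (Divergence).** Take $n=1$, $f(x)=\sqrt{1+x^2}$ and $h(x)=-x$ in Theorem 2, and let $\sigma$ and $\delta$ be sufficiently small.
>
> **(a)** Every training path covered by Theorem 2 satisfies $\liminf_{t\to\infty}J_{\rm hard}(\theta(t))/t\ge\frac12$.
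>
> **(b)** For $N=3$, run $\theta_{j+1}=\theta_j-\gamma_j\widehat g_j$ with any $M\ge1$, starting from $m(\theta_0)/\sigma\in U$. There is $c>0$, independent of $\sigma$, with the following property. If $p\in(0,1)$ and the deterministic steps $\gamma_j>0$ satisfy $\sum_j\gamma_j=\infty$ and $\sum_j\gamma_j^2\le cp\sigma^6$, then with probability at least $1-p$,
> $$\liminf_{j\to\infty}\frac{J_{\rm hard}(\theta_j)}{\gamma_0+\dots+\gamma_{j-1}}\ge\frac12 .$$

Here the loss is within $\varepsilon+\delta$ of a convex function, and a run with $x(0)=0$ starts within $2(\varepsilon+\delta)$ of the optimal value.

EventFlip-Rand with full-support sampling cannot behave this way on the same simulators. Its expected update is the gradient of a weighted average of the $L_b$, so along its flow the hard loss never rises by more than $4(\varepsilon+\delta)$.

These results do not contradict the consistency result of Gao et al., which fixes the path before letting $\sigma\to0$. The training path makes of order $\sigma^{-2}$ revolutions per unit time, and its limit lies inside the intersection of the switching surfaces.

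### 4.2 Sharpness of the Number of Switches

> **Theorem 4 (Two switches cannot climb).** Consider a one-step simulator with two transversal switches and $L_b(\theta)=f(\theta)+W(b)$, where every flip difference of $W$ is nonzero. For every compact set $\mathcal K$ there are $C,\sigma_0>0$ such that, for $\sigma\le\sigma_0$, every training path that stays in $\mathcal K$ during $[0,t]$ satisfies
> $$f(\theta(t))\le f(\theta(0))+C\sqrt\sigma\,(1+t).$$
> In particular, the hard loss rises by at most $\max W-\min W+C\sqrt\sigma\,(1+t)$.

One switch is covered by taking $m_2\equiv1$.

The statement is false for three switches. To see this, add small constants to the branch losses in Corollary 3 so that no flip difference vanishes. This is a $\delta$-perturbation with constant jumps. By Eq. (4) and its proof, a path with $x(0)=0$ stays during $[0,t]$ in a compact set independent of $\sigma$, and $f$ rises by at least $t/2-2$.

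## 5 Discussion and Conclusion

The pathwise consistency of EventFlip-Hard cannot be upgraded to a general convergence guarantee for gradient steps, or even to approximate descent. The failure persists under transversality, small jumps, near-convexity of the loss, vanishing width and small perturbations of the simulator. A guarantee for three or more switches therefore needs a further hypothesis that excludes the interaction constructed here.

The results have limits. The simulators are constructed, the perturbation radius is small and not quantified, and we make no claim about the benchmarks of Gao et al. We analyze plain gradient steps, whereas their experiments use Adam. Theorem 4 covers one-step simulators with constant nonzero jumps. We do not know whether three switches suffice in Theorem 2(b).

## A Proofs

Appendix A.1 constructs the cycle, and Appendix A.2 shows that it traps approximate solutions. Appendices A.3–A.5 prove Theorem 2 and Corollary 3. Appendix A.6 proves Theorem 4.

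A dot denotes $d/dt$, and a prime on a path denotes the derivative in fast time. Differential relations hold almost everywhere. We fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$.

### A.1 The cycle

*Proof of Proposition 1.* Substitute $z=\sqrt\nu\,y$ and rescale time by $\sqrt\nu$. For bounded $y$ and small $\nu$, the cutoff is inactive. In each orthant the field is then smooth in $(y,\nu)$, with
$$y'=-G_0Hs+\nu\Bigl[-(Hs)_3\,(0,0,1)+\tfrac12G_0\bigl(y_e^2(Hs)_e\bigr)_e\Bigr]+O(\nu^2). \tag{A.1}$$

**The case $\nu=0$.** The orbit from $(54,52,0)$ begins with three segments.

| $s$ | $Hs$ | Velocity $-G_0Hs$ | Duration | Endpoint |
|---|---|---|---|---|
| $(+,+,+)$ | $(2,7,7)$ | $(-216,-132,4)$ | $1/4$ | $(0,19,1)$ |
| $(-,+,+)$ | $(2,5,5)$ | $(-312,-76,12)$ | $1/4$ | $(-78,0,4)$ |
| $(-,-,+)$ | $(0,5,-7)$ | $(48,-104,-8)$ | $1/2$ | $(-54,-52,0)$ |

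The field is odd, so the orbit closes into a hexagon. Every positive multiple of the hexagon is also an orbit. The normal velocities before and after the three crossings are $(-216,-312)$, $(-76,-104)$ and $(-8,-4)$, so the crossings have property 1.

Let $\mathcal R_\nu$ be the map of the plane $\{y_3=0\}$ that follows these three arcs and then applies $y\mapsto-y$. It is smooth jointly in $\nu$ and the starting point, near $\nu=0$ and any positive multiple of $(54,52)$. Its square is the return map. Composing the three straight motions gives
$$\mathcal R_0=\frac1{513}\begin{pmatrix}-1047&1620\\-520&1053\end{pmatrix}.$$
This matrix fixes $(54,52)$ and multiplies $(3,1)$ by $-169/171$. We use coordinates $(\rho,\xi)$ for the point $\rho(54,52)+\xi(3,1)$.

**First order in $\nu$.** Let $E(y)=-|y_1|+3|y_2|+45|y_3|$. This function is even, is constant along the three velocities above, and equals $102\rho$ on the section. By Eq. (A.1), in these three orthants
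$$E'=\nu\Bigl[-45(Hs)_3+\tfrac12\sum_e\ell_ey_e^2\Bigr]+O(\nu^2),\qquad \ell_e=(G_0\nabla E)_e(Hs)_e.$$
On a segment from $a$ to $a'$, the mean of $y_e^2$ is $I_e/3$, where $I_e=a_e^2+a_ea'_e+a_e'^2$. The three segments give the following values.

| $G_0\nabla E$ | $\ell$ | $I$ | $\ell\cdot I$ |
|---|---|---|---|
| $(-1092,242,70)$ | $(-2184,1694,490)$ | $(2916,4053,1)$ | $497728$ |
| $(-540,178,38)$ | $(-1080,890,190)$ | $(6084,361,21)$ | $-6245440$ |
| $(-348,28,20)$ | $(0,140,-140)$ | $(13212,2704,16)$ | $376320$ |

Starting from $(\rho,0)$ multiplies positions and durations by $\rho$. The change of $E$ over the three arcs is therefore $\nu K(\rho)+O(\nu^2)$, where
$$\begin{aligned}K(\rho)&=-45\rho\Bigl(\frac74+\frac54-\frac72\Bigr)+\frac{\rho^3}6\Bigl(\frac{497728}4-\frac{6245440}4+\frac{376320}2\Bigr)\\&=\frac{45}2\rho-208128\rho^3.\end{aligned}$$
This polynomial has a positive root $\rho_*$ with $K'(\rho_*)<0$.

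**The fixed point.** We have shown that
$$\mathcal R_\nu(\rho,\xi)=\Bigl(\rho+\nu K_1(\rho,\xi,\nu),\ -\tfrac{169}{171}\xi+\nu K_2(\rho,\xi,\nu)\Bigr),$$
with $K_1,K_2$ smooth and $K_1(\rho,0,0)=K(\rho)/102$. Consider the equations $K_1=0$ and $\frac{340}{171}\xi=\nu K_2$. Their Jacobian in $(\rho,\xi)$ at $(\rho_*,0,0)$ is triangular and invertible. The implicit function theorem gives a fixed point $(\rho_*,0)+O(\nu)$.

The off-diagonal entries of $D\mathcal R_\nu$ there are $O(\nu)$, so its eigenvalues are
$$1+\nu K'(\rho_*)/102+O(\nu^2)\qquad\text{and}\qquad-\tfrac{169}{171}+O(\nu).$$
Both lie in $(-1,1)$ for small $\nu>0$, which gives property 2. Property 1 persists by continuity, and the orbit has size $O(\sqrt\nu)$ in the variable $z$.

Finally, the integral of $y_1\,dy_2-y_2\,dy_1$ over the three segments is $1026+1482+4056>0$. Symmetry and continuity give property 3. ∎

### A.2 Trapping and averaging

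> **Lemma A.1.** There are an open neighborhood $U$ of $\mathcal C$ and constants $\eta_0,C>0$ with the following property. Let $\eta\le\eta_0$, and let $z$ be locally absolutely continuous with $z(0)\in U$. Suppose that
> $$\operatorname{dist}\bigl(z',\operatorname{conv}V(B(z,\eta))\bigr)\le\eta$$
> as long as $|z|_\infty<\tau$, where $B(z,\eta)$ is the closed ball. Then $|z|_\infty<\tau/2$ throughout, $z(u)\in U$ for $u\ge C$, and for $u_1\le u_2$,
> $$\Bigl|\int_{u_1}^{u_2}\bigl((Sz)\cdot z'-\omega\bigr)\,du\Bigr|\le C\bigl(1+\eta(u_2-u_1)\bigr).$$

*Proof.* By property 2, the section has a norm in which the return map contracts by a factor $\Lambda<1$ on a small ball $\mathcal B$ around its fixed point $p_*$. Take $\mathcal B$ and $U$ so small that their exact orbits stay in a thin tube around $\mathcal C$. Shrink $U$ so that its exact orbits reach the concentric ball of half the radius within two periods.

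Compare $z$ with the exact orbit from the same point, over at most two revolutions. Outside the slabs $\{|z_e|\le\eta\}$, the ball $B(z,\eta)$ lies in one orthant, so $z'=V(z)+O(\eta)$. Inside a slab and within the tube, the ball meets at most two orthants. By property 1, $z_e'$ then has a fixed sign and is bounded away from zero. Each passage through a slab is thus monotone and lasts $O(\eta)$.

Apply Gronwall's inequality on each of the boundedly many arcs. The path, its return point, its return time and its integral of $(Sz)\cdot z'$ all differ from those of the exact orbit by $O(\eta)$.

For small $\eta_0$, the successive return points $p_j$ therefore stay in $\mathcal B$ and satisfy $\|p_{j+1}-p_*\|\le\Lambda\|p_j-p_*\|+O(\eta)$. Hence $\|p_j-p_*\|=O(\Lambda^j+\eta)$, which gives the first two claims.

The exact integral of $(Sz)\cdot z'-\omega$ over a revolution is Lipschitz in the starting point and vanishes at $p_*$. Revolution $j$ thus contributes $O(\Lambda^j+\eta)$. The initial piece and incomplete revolutions contribute $O(1)$. Summing gives the last claim. ∎

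### A.3 Three switches

We first remove the fast normal motion from an observable. Where $\Gamma=Dm\,Dm^{\mathsf T}$ is invertible, let $P=I-Dm^{\mathsf T}\Gamma^{-1}Dm$ be the orthogonal projection onto $\ker Dm$. For a $C^2$ function $F$, put
$$a=\Gamma^{-1}Dm\,\nabla F,\qquad \widehat F=F-a\cdot m.$$
Then $\nabla\widehat F=P\nabla F-Da^{\mathsf T}m$. Consequently, if $\dot\theta=-\zeta-Dm^{\mathsf T}\lambda$, then
$$\frac{d\widehat F}{dt}=-P\nabla F\cdot\zeta+m^{\mathsf T}Da\,\zeta+m^{\mathsf T}Da\,Dm^{\mathsf T}\lambda. \tag{A.2}$$

*Proof of Theorem 2(a).* Use the simulator of Eq. (3) with $4\sqrt{2\pi}\,k\le\varepsilon$. Its switches are transversal because $D_vm$ is invertible. For later use, we prove Eq. (4) for the larger class of paths with
$$-\dot\theta\in\overline{\operatorname{conv}}\;g_\sigma\bigl(B(\theta,\sigma^2)\bigr). \tag{A.3}$$
Write $\eta=\sigma+\delta$. Implied constants are independent of $\sigma,\delta,t$ and $x$. The independence of $x$ holds because $f$ and $\psi$ have bounded first and second derivatives.

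**Geometry.** Without perturbation, $e^{\psi\Omega}$ is orthogonal and $A\Omega A^{-1}=GS$. Hence
$$\partial_{x_i}m=\partial_i\psi\,GSm,\qquad \Gamma=G+|\nabla\psi|^2(GSm)(GSm)^{\mathsf T}.$$
For $F=x_i$, we get $a=\partial_i\psi\,\Gamma^{-1}GSm$, and so $Da=\partial_i\psi\,S\,Dm+O(|m|)$ on $\{|v|\le1\}$. On this set, a $\delta$-perturbation changes $\Gamma$, $P$, $a$ and $Da$ by $O(\delta)$.

From now on, $m$ denotes the perturbed margins and $z=m/\sigma$. While $|z|_\infty<\tau$, we have $|v|=O(\eta)$, and therefore
$$\Gamma=G+O(\eta),\qquad P\nabla x_i=\nabla x_i+O(\eta),\qquad Da\,Dm^{\mathsf T}=\partial_i\psi\,SG+O(\eta). \tag{A.4}$$

**Fast motion.** On $B(\theta,\sigma^2)$, the matrix $Dm$ varies by $O(\sigma^2)$, the vector $z$ varies by $O(\sigma)$, and $\lambda=O(1/\sigma)$. Equation (A.3) thus gives $\dot\theta=-\zeta-Dm^{\mathsf T}\lambda$ with
$$\zeta=\nabla f+O(\eta),\qquad\lambda=\frac k\sigma\widehat w,\qquad\operatorname{dist}\bigl(\widehat w,\operatorname{conv}w(B(z,C\sigma))\bigr)=O(\delta).$$
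In the time $u=kt/\sigma^2$,
$$z'=-\Gamma\widehat w-\frac\sigma kDm\,\zeta=-G\widehat w+O(\eta).$$
Lemma A.1 applies with tolerance $O(\eta)$. The path stays in the band, where its speed is bounded, so a training path exists for all time.

**Slow motion.** By Eqs. (A.2) and (A.4),
$$\frac{d\widehat x_i}{dt}=-\partial_if+k\,\partial_i\psi\;z^{\mathsf T}SG\widehat w+O(\eta).$$
Since $S$ is skew, $z^{\mathsf T}SG\widehat w=(Sz)\cdot z'+O(\eta)$. Using $k\omega\nabla\psi=\nabla f-\nabla h$, we obtain
$$\frac{d\widehat x}{dt}=-\nabla h(x)+k\,\nabla\psi(x)\bigl((Sz)\cdot z'-\omega\bigr)+O(\eta). \tag{A.5}$$
In particular, $\widehat x$ has speed $O(1)$. Also $x-\widehat x=O(\sigma)$.

Split $[t_1,t_2]$ into at most $1+(t_2-t_1)/\sigma$ intervals of length at most $\sigma$. On each of them, $\nabla\psi(x)$ varies by $O(\sigma)$. Since $dt=\sigma^2du/k$, Lemma A.1 shows that the middle term of Eq. (A.5) integrates to $O(\sigma^2+\eta\sigma)$ on each interval. Summing gives Eq. (4). ∎

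### A.4 A fourth switch that loads the screw

While the fourth switch is off, the other three act as walls that collect all paths at one corner of the band. Flipping the fourth switch then carries this corner onto the cycle.

*Proof of Theorem 2(b).* Keep $m=(m_1,m_2,m_3)$ from Eq. (3) and add a parameter $r\in\mathbb R$. Let $\mathbf 1=(1,1,1)$, fix $z_*\in\mathcal C$, and put $\beta=G^{-1}(z_*-\tau\mathbf 1)/(2\tau)$. Define
$$\begin{aligned}
m_0&=\alpha r+\alpha^2\beta\cdot m,\\
L_b&=f(x)+\mu\bigl(\chi(|v|)\,\mathbf 1\cdot m-\sin r\bigr)+\sqrt{2\pi}\,k\bigl[b_0W_0+(1-b_0)(Z-b_1-b_2-b_3)\bigr],\\
\mathcal O&=\{\rho_0<m_e<2\rho_0\ \text{ for }e=1,2,3,\quad-\tfrac12<r<-\tfrac14\},
\end{aligned}$$
where $Z=8+2\alpha^{-3}e^{\tau^2/2}$. The four margin gradients are linearly independent everywhere.

The constants are chosen in the following order.

1. Choose $\mu\in(0,1]$ so that the second term of $L_b$ is at most $\varepsilon/2$ in absolute value. This choice does not depend on $\psi$, because $|m|\le\|A\||v|$.
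2. Choose $\alpha>0$ small.
3. Choose $k$ so that the third term of $L_b$ is at most $\varepsilon/2$ in absolute value.
4. Choose $\rho_0$ small, and then $\sigma_0,\delta_0\ll\rho_0$.

In the three phases below, constants in $O(\cdot)$ do not depend on the choices 2–4. A term $o(1)$ can be made arbitrarily small by the choices in item 4.

From now on, the margins are the perturbed ones. A training path satisfies $\dot\theta=-\zeta-Dm^{\mathsf T}\lambda-\lambda_0\nabla m_0$. Here $(\zeta,\lambda,\lambda_0)$ is a convex combination of limit values of the path gradient and of the coefficients in Eq. (1), and $\lambda_0\le0$. In the tube $\mathcal T=\{|m|_1\le7\rho_0\}$, we have $|\zeta|+\|Dm\|=O(1)$ and
$$\dot m=-G(\mu\mathbf 1+\lambda+\alpha^2\lambda_0\beta)+o(1)(1+|\lambda|+|\lambda_0|), \tag{A.6}$$
$$\dot m_0=\alpha\mu\cos r-\alpha^2\lambda_0+\alpha^2\beta\cdot\dot m+o(1)(1+|\lambda|+|\lambda_0|). \tag{A.7}$$
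We repeatedly use that an absolutely continuous function has zero derivative almost everywhere on each level set.

**Phase 1: reaching the corner.** Let $[0,t_*]$ be the maximal initial interval on which $\theta\in\mathcal T$ and $-3\alpha/4\le m_0\le-\tau\sigma$. On it, $b_0=0$, $|r|\le1$ and $\lambda_0\dot m_0=0$. The other three flip differences equal $-\sqrt{2\pi}\,k(1+o(1))$.

Measure the penetration into their bands by
$$\Pi=k\sum_{e=1}^3\int_{\min(m_e/\sigma,\,\tau)}^\tau e^{-y^2/2}\,dy.$$
Initially $\Pi=0$. While all three margins are positive,
$$\dot\Pi=\sum_{e=1}^3(1+o(1))\lambda_e\dot m_e=-|\dot\theta|^2-\zeta\cdot\dot\theta+o(1)|\lambda||\dot\theta|.$$
If $\Pi$ is positive and small, then $|\lambda|\ge ke^{-\tau^2/2}/(2\sigma)$. The four gradients are uniformly independent, so $|\dot\theta|$ is then at least a fixed multiple of $|\lambda|$, and $\dot\Pi<0$. Hence $\Pi\equiv0$, that is, $m_e\ge\tau\sigma$ for $e=1,2,3$.

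It follows that $\lambda_e\dot m_e=0$ for all four switches. This gives $|\dot\theta|^2=-\zeta\cdot\dot\theta$, so $|\dot\theta|=O(1)$ and the coefficients $\lambda,\lambda_0$ are bounded independently of $\rho_0,\sigma,\delta$. For small $\alpha$, Eq. (A.7) gives $\dot m_0\ge\alpha\mu/4$. Thus $\lambda_0=0$ before $t_*$, and then Eq. (A.7) also gives $\dot m_0\le2\alpha\mu$.

Put $y=\mu\mathbf 1+\lambda$. By Eq. (A.6),
$$\mu\,\mathbf 1\cdot\dot m=y\cdot\dot m=-y^{\mathsf T}Gy+o(1).$$
Unless $m=\tau\sigma\mathbf 1$, some $\lambda_e$ vanishes and $|y|\ge\mu$. So $\mathbf 1\cdot m$ decreases at a rate bounded below until $m=\tau\sigma\mathbf 1$. This takes time $O(\rho_0)$, and $m$ then stays there.

The interval can therefore end only at $m_0=-\tau\sigma$. The bounds on $\dot m_0$ give $1/(10\mu)\le t_*\le3/\mu$. For small $\rho_0$, we conclude that $m(t_*)=\tau\sigma\mathbf 1$.

**Phase 2: the flip.** Put $z_0=m_0/\sigma$, $\widehat w=\sigma\lambda/k$ and $q=-\alpha^2\sigma\lambda_0/k\ge0$. The flip differences of switches 1–3 do not involve $Z$, so $\widehat w=O(1)$. In fast time, Eqs. (A.6) and (A.7) become
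$$z'=-G\widehat w+qG\beta+o(1),\qquad z_0'=(1+O(\alpha^2))\,q+O(\alpha^2). \tag{A.8}$$
When $|z_0|<\tau$, we have $q\ge\alpha^2e^{-\tau^2/2}(Z-8)=2/\alpha$, and so $z_0'\ge1/\alpha$.

By the maximality of $t_*$, we have $z_0>-\tau$ at times arbitrarily soon after $t_*$. So $z_0$ passes from $-\tau$ to $\tau$ in fast time at most $2\tau\alpha$. Over this passage, $\int q\,du=2\tau+O(\alpha^2)$. Hence $z$ stays bounded and ends at
$$\tau\mathbf 1+2\tau G\beta+O(\alpha)=z_*+O(\alpha)\in U.$$

**Phase 3: leaving the fourth band.** Since $z_0$ increases inside its open band, $z_0\ge\tau$ from now on while $\theta\in\mathcal T$. In particular $b_0=1$. We have $q=0$ where $z_0>\tau$, and Eq. (A.8) gives $q=O(\alpha^2)$ almost everywhere on $\{z_0=\tau\}$. Lemma A.1 therefore applies with tolerance $O(\alpha^2)$. The path stays in $\mathcal T$ forever, and $z\in U$ after a bounded fast time.

Apply Eq. (A.2) to $F=m_0$, with $\zeta+\lambda_0\nabla m_0$ in place of $\zeta$. Without perturbation, $a=\alpha^2\beta$ is constant and $P\nabla m_0=\alpha\nabla r$. Therefore
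$$\frac{d\widehat m_0}{dt}=\alpha\mu\cos r+(\alpha^2+o(1))|\lambda_0|+o(1),\qquad\widehat m_0=m_0+o(1)=\alpha r+o(1).$$
So $\widehat m_0$ starts at $o(1)$ and grows at rate at least $\alpha\mu/4$ whenever $|\widehat m_0|\le\alpha/2$. For all $t\ge t_0:=3/\mu+2$, it follows that $m_0>\tau\sigma$ and $\lambda_0=0$.

From time $t_0$ on, the proof of part (a) applies. The only new term in the path gradient is $\mu(Dm^{\mathsf T}\mathbf 1-\cos r\,\nabla r)$. It is bounded, so it changes $z'$ by at most a constant times $\sigma$. Its $x$-components are at most a constant times $\sigma+\delta$, so Eq. (A.5) is unchanged. ∎

### A.5 Divergence

*Proof of Corollary 3.* Take $C(\sigma+\delta)\le\frac12$ in Eq. (4). Since $\nabla h=-1$, we get $\liminf x(t)/t\ge\frac12$. Part (a) follows from $J_{\rm hard}\ge x-\varepsilon-\delta$.

For part (b), let $j_*$ be the first index with $|v_j|>1$. Before $j_*$, both $\widehat g_j$ and $g_\sigma(\theta_j)$ are $O(1/\sigma)$. The process
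$$Y_j=\sum_{i<\min(j,j_*)}\gamma_i\bigl(\widehat g_i-g_\sigma(\theta_i)\bigr)$$
is a martingale. For small $c$, Doob's inequality gives
$$\Pr\Bigl(\sup_j|Y_j|>\sigma^2/2\Bigr)\le C\sigma^{-6}\sum_j\gamma_j^2\le p.$$
Since $\gamma_j\le\sqrt c\,\sigma^3$, we also have $\gamma_j|g_\sigma(\theta_j)|\le\sigma^2/2$ before $j_*$.

Put $t_j=\sum_{i<j}\gamma_i$. Let $\widetilde\theta$ start at $\theta_0$ and have velocity $-g_\sigma(\theta_j)$ on $[t_j,t_{j+1})$. Then $\widetilde\theta(t_j)=\theta_j+Y_j$ for $j\le j_*$.

Outside the exceptional event, $|\widetilde\theta(t)-\theta_j|\le\sigma^2$ on $[t_j,t_{j+1}]$ for all $j<j_*$. Thus $\widetilde\theta$ satisfies Eq. (A.3) up to time $t_{j_*}$, and its $v$-component stays $O(\sigma+\delta)$. This forces $j_*=\infty$. Equation (4) then holds for $\widetilde\theta$ at all times, and the claim follows as in part (a). ∎

### A.6 Two switches

*Proof of Theorem 4.* Put $d=\sqrt\sigma$, and write $X=Dm^{\mathsf T}\lambda$ for the jump term, so that $g_\sigma=\nabla f+X$. We construct a $C^1$ function $\mathcal L$ on a neighborhood of $\mathcal K$ with
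$$|\mathcal L-f|\le Cd,\qquad\nabla\mathcal L\cdot g_\sigma\ge-Cd. \tag{A.9}$$
The second inequality passes to limit values and convex hulls. Integrating it along a training path proves the theorem.

By transversality and compactness, $\Gamma$ is uniformly invertible where $|m|$ is small, and $|\nabla m_e|$ is bounded below where $|m_e|$ is small. Where $|m|$ is small, put
$$y=\Gamma^{-1}m,\qquad R=(m\cdot y)^{1/2}.$$
Then $R$ is comparable to $|m|$, and
$$Dy\,Dm^{\mathsf T}=I+O(|m|),\qquad\nabla R=Dm^{\mathsf T}y/R+O(|m|).$$
The cutoffs $\chi(R/d)$ and $\chi(2R/d)$ are extended by zero, and points where $|m|$ is not small count as having large $R$. We write $\bar e$ for the switch other than $e$. For small $\sigma$, where $R\ge d/2$, at most one margin satisfies $|m_e|\le2\tau\sigma$.

**Step 1: near the intersection.** The flip differences have the form $\Delta_e=w_e+w_{12}s_{\bar e}$ for constants $w_1,w_2,w_{12}$. Call switch $e$ *fixed* if $\Delta_e$ has the same sign $\epsilon_e$ for both values of $s_{\bar e}$. Otherwise, the sign of $\Delta_e$ is $\operatorname{sgn}(w_{12})s_{\bar e}$. On $\{R\le2d\}$, define
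$$\Psi_1=\operatorname{sgn}(w_{12})\Bigl[y_1y_2+\frac{\Gamma_{12}}2\Bigl(\frac{y_1^2}{\Gamma_{22}}+\frac{y_2^2}{\Gamma_{11}}\Bigr)\Bigr]+B_1d\sum_{e\text{ fixed}}\epsilon_ey_e.$$
The partial derivative of the bracket with respect to $y_e$ is $m_{\bar e}/\Gamma_{\bar e\bar e}$.

Up to an error $O(d|m||\lambda|)$, a switch that is not fixed therefore contributes $|m_{\bar e}||\lambda_e|/\Gamma_{\bar e\bar e}$ to $\nabla\Psi_1\cdot X$. A fixed switch contributes at least $(B_1d-C|m|)|\lambda_e|$. For a large constant $B_1$,
$$\nabla\Psi_1\cdot X\ge c\sum_e|m_{\bar e}||\lambda_e|-O(d|m||\lambda|).$$
Let $e$ be the switch with the smaller $|m_e|$. Then $|m_{\bar e}|\ge|m|/\sqrt2$. Also $|\lambda_e|\ge c|\lambda|$, because the truncated kernel is nonincreasing in $|m_e|$ and no flip difference vanishes. For small $\sigma$, we obtain
$$\nabla\Psi_1\cdot X\ge c|m||\lambda|,\qquad\Psi_1=O(d^2),\qquad\nabla\Psi_1=O(d).$$

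**Step 2: away from the intersection.** Let $\overline W$ be the bilinear extension of $W$. Let $\varsigma$ be smooth and nondecreasing, equal to $0$ below $-2\tau$ and to $1$ above $2\tau$, with $\varsigma'>0$ on $[-\tau,\tau]$. Put
$$\Psi_2=\sigma\,\overline W\bigl(\varsigma(m_1/\sigma),\varsigma(m_2/\sigma)\bigr).$$
Then $\Psi_2=O(\sigma)$ and $\nabla\Psi_2=O(1)$. Where $R\ge d/2$ and $\lambda_e\ne0$,
$$\nabla\Psi_2\cdot X=\varsigma'(m_e/\sigma)\,\Delta_e\lambda_e|\nabla m_e|^2\ge c|\lambda|.$$

Join the two functions by
$$\Psi=\chi(R/d)\,\Psi_1+B_2d\,\bigl(1-\chi(2R/d)\bigr)\Psi_2.$$
For $R\le d/2$, Step 1 applies directly. For $d/2\le R\le d$, the first summand contributes at least $cd|\lambda|$ to $\nabla\Psi\cdot X$, and the second at least $-CB_2d^2|\lambda|$. For $R\ge d$, the total is at least $(cB_2-C)d|\lambda|$. Choosing $B_2$ large and then $\sigma$ small gives
$$\nabla\Psi\cdot X\ge c\min(|m|,d)\,|\lambda|,\qquad\Psi=O(d^2),\qquad\nabla\Psi=O(d). \tag{A.10}$$

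**Step 3: flattening $f$ across the bands.** Let $a=\Gamma^{-1}Dm\nabla f$ and $n_e=\nabla f\cdot\nabla m_e/|\nabla m_e|^2$. Let $\vartheta(\xi)=\xi\,\chi(|\xi|/(\tau\sigma))$. This function vanishes for $|\xi|\ge2\tau\sigma$, has $\vartheta'\le1$ everywhere, and has $\vartheta'=1$ for $|\xi|\le\tau\sigma$.

With $\chi$ and $\chi'$ now evaluated at $R/d$, define
$$F=f-\chi\,a\cdot m-(1-\chi)\sum_en_e\vartheta(m_e).$$
Then $|F-f|=O(d)$. Using $\sigma=d^2$,
$$\nabla F=\chi P\nabla f+(1-\chi)\Bigl(\nabla f-\sum_e\vartheta'(m_e)n_e\nabla m_e\Bigr)-\frac{\chi'\,(a\cdot m)}{dR}Dm^{\mathsf T}y+O(\min(|m|,d)).$$

Each of the three main terms has a nonnegative inner product with $\nabla f$.

- The first gives $\chi|P\nabla f|^2$.
- In the second, at most one summand is present, and $\vartheta'n_e^2|\nabla m_e|^2\le|\nabla f|^2$.
- The third gives $-\chi'(a\cdot m)^2/(dR)$.

Now suppose $|m_e|<\tau\sigma$ and take the inner product with $\nabla m_e$. The first two terms give zero. The third gives $-\chi'(a\cdot m)m_e/(dR)=O(d)$, and it vanishes for $R\le d$. Altogether,
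$$\nabla F\cdot g_\sigma\ge-Cd-C\min(|m|,d)\,|\lambda|.$$
By Eq. (A.10), the function $\mathcal L=F+B_3\Psi$ satisfies Eq. (A.9) for a large constant $B_3$. ∎
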